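# A Short Proof of the Convergence Criteria for Linear TD, FQI, and PFQI through Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy policy evaluation with linear features, Wu, Greenwald, and Parr determined exactly when expected Temporal Difference learning (TD), Fitted Q-Iteration (FQI), and Partial Fitted Q-Iteration (PFQI) converge. A linear system must be consistent and an iteration matrix must be semiconvergent, and the limit is then given by a Drazin inverse. Their proof imports the theory of stationary iterations for singular systems. We give a self-contained proof whose key step is that a constant sequence tending to zero is zero. It uses no eigenvalues, no decomposition of the parameter space, and no construction of a limiting projector. It also gives the limit of each convergent run, even when other initial points diverge. We add short proofs of the accompanying stability results, show that convergence of FQI implies convergence of PFQI with long target periods for arbitrary features, and give a counterexample to the converse.

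## 1 Introduction

Off-policy policy evaluation with linear function approximation can diverge. When the features are linearly dependent, even a convergent algorithm may have a limit that depends on where it starts. Wu, Greenwald, and Parr [1] describe both effects for FQI, TD, and PFQI by treating each algorithm as an iterative linear solver. Their main result is a convergence criterion with a formula for the limit, stated once for each algorithm (Theorems 5.1, 6.1, and 7.1 of the NeurIPS version).

The substantial part of that result is the formula, which says which of many possible fixed points is reached. This paper obtains it by cancellation. Along a run, the coefficient matrix $B$ sends each error to the difference of two consecutive errors. A sequence tending to zero is determined by its differences, so $B$ can be cancelled from linear identities about the errors, even when $B$ is singular. Cancelling it from the identity that defines the Drazin inverse leaves the formula.

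Section 3 states this argument for a general iteration, and Section 4 states the main theorem and its consequences for TD. Section 5 relates PFQI to the other two algorithms. The entire proof of the main theorem is in Appendices B and C.1, and it invokes no result from [1].

**Related work.** The proofs in [1] rest on Berman and Plemmons [2, Chapter 7, Lemma 6.13], which already contains the criterion and the formula for a general singular system; see also Meyer and Plemmons [3]. We know of two earlier ways to prove that lemma for an iteration matrix $H$.

- The spectral route splits $H$ into an identity block and a block whose powers vanish, and computes the limit and the Drazin inverse in those coordinates, as in Higham and Knight [4].
- The projector route, the shortest we know, starts from $E=\lim H^k$. It shows that $E$ is a projector with $EH=HE=E$, proves that $I-H+E$ is invertible, and verifies the Drazin identities for $(I-H+E)^{-1}-E$. This is the fundamental matrix argument of Kemeny and Snell [5] and Meyer [6]. Koliha [7] relates power convergence to generalized inverses in Banach spaces.

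Our proof needs none of these constructions or verifications. The closest idea is in Lim [8], who expands each spectral component of an orbit in binomial coefficients and observes that the component for eigenvalue $1$ is either constant or unbounded. Cancellation reaches the constancy we need without decomposing or expanding the orbit. The error recursion that gives the criterion itself is standard.

For the supplementary results, we restrict the iteration to the range of the coefficient matrix, a familiar device for singular systems (see Morikuni [9, Section 2.1]). The on-policy inequality is due to Tsitsiklis and Van Roy [10], and Wang and Zhang [11] analyze on-policy TD with arbitrary features. Convergence for long target periods is proved under additional hypotheses in [1] and by Fellows et al. [12], Che et al. [13], and Lee [14].

## 2 Preliminaries

Consider a finite MDP with $h$ state-action pairs, reward vector $R\in\mathbb R^h$, and discount factor $0<\gamma<1$. The evaluated policy induces a row-stochastic matrix $P_\pi$. The sampling distribution $\mu$ is positive, and $D=\operatorname{diag}(\mu)$. The feature matrix $\Phi\in\mathbb R^{h\times d}$ is arbitrary. Put

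$$
\Sigma_{cov}=\Phi^\top D\Phi,\qquad \Sigma_{cr}=\Phi^\top DP_\pi\Phi,\qquad A=\Sigma_{cov}-\gamma\Sigma_{cr},\qquad b=\Phi^\top DR .
$$

The *target linear system* is $A\theta=b$, with solution set $\Theta_{\rm LSTD}$.

A square matrix $H$ is *semiconvergent* if $\lim_k H^k$ exists. The *Drazin inverse* $B^{\rm D}$ is the unique matrix $X$ such that, for some $m\ge0$,

$$
XB=BX,\qquad XBX=X,\qquad XB^{m+1}=B^m. \tag{1}
$$

Appendix A recalls why it is well defined. We write $B^\dagger$ for the Moore–Penrose inverse and $\rho$ for the spectral radius. The condition $\operatorname{Index}(B)\le1$ means $\operatorname{Ker}(B)\cap\operatorname{Col}(B)=\{0\}$. Equivalently, the eigenvalue $0$ is absent or semisimple.

### 2.1 The algorithms

As in [1], all updates are taken in expected form, with learning rate $\alpha>0$.

**FQI.** Each step is a minimum-norm least-squares fit:

$$
\theta_{k+1}=\Sigma_{cov}^\dagger(\gamma\Sigma_{cr}\theta_k+b).
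$$

We write $A_{\rm FQI}=I-\gamma\Sigma_{cov}^\dagger\Sigma_{cr}$ and $b_{\rm FQI}=\Sigma_{cov}^\dagger b$.

**TD.** The update is $\theta_{k+1}=\theta_k+\alpha(b-A\theta_k)$. TD is *stable* if some $\alpha>0$ makes it converge from every initial point.

**PFQI.** The target stays frozen for $t\ge1$ inner steps:

$$
\theta_{k,0}=\theta_k,\qquad \theta_{k,j+1}=(I-\alpha\Sigma_{cov})\theta_{k,j}+\alpha(\gamma\Sigma_{cr}\theta_k+b),\qquad \theta_{k+1}=\theta_{k,t}. \tag{2}
$$

Its preconditioner is $M_t=\alpha\sum_{j=0}^{t-1}(I-\alpha\Sigma_{cov})^j$.

## 3 Unified view: cancelling a singular matrix along a run

Each algorithm has the form

$$
\theta_{k+1}=\theta_k+c-B\theta_k \tag{3}
$$

for some $B\in\mathbb R^{d\times d}$ and $c\in\mathbb R^d$. Proposition 3.1 treats convergence and the value of the limit separately. Its second part concerns a single run and assumes nothing about $B$. This is why the proof does not need the structure of semiconvergent matrices.

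**Proposition 3.1.**

1. *Iteration (3) converges from every $\theta_0$ if and only if $c\in\operatorname{Col}(B)$ and $I-B$ is semiconvergent.*
2. *If it converges from a given $\theta_0$, its limit solves $B\theta=c$ and equals $B^{\rm D}c+(I-BB^{\rm D})\theta_0$.*

## 4 The convergence of FQI, TD, and PFQI

The main theorem follows by identifying $B$ and $c$ for each algorithm. It places no condition on the features.

**Theorem 4.1** ([1, Theorems 5.1, 6.1, and 7.1])**.**

1. *FQI converges from every $\theta_0$ if and only if $b_{\rm FQI}\in\operatorname{Col}(A_{\rm FQI})$ and $I-A_{\rm FQI}$ is semiconvergent. The limit is*
$$A_{\rm FQI}^{\rm D}\,b_{\rm FQI}+(I-A_{\rm FQI}A_{\rm FQI}^{\rm D})\theta_0\in\Theta_{\rm LSTD}.$$
2. *TD converges from every $\theta_0$ if and only if $b\in\operatorname{Col}(A)$ and $I-\alpha A$ is semiconvergent. The limit is*
$$A^{\rm D}b+(I-AA^{\rm D})\theta_0\in\Theta_{\rm LSTD}.$$
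3. *Let $M_t$ be nonsingular. PFQI converges from every $\theta_0$ if and only if $b\in\operatorname{Col}(A)$ and $I-M_tA$ is semiconvergent. The limit is*
$$(M_tA)^{\rm D}M_tb+\big(I-(M_tA)(M_tA)^{\rm D}\big)\theta_0\in\Theta_{\rm LSTD}.$$

The proof gives slightly more. Each description of the limit holds for any convergent run, whether or not the criterion is met. Also, it uses neither strict positivity of $\mu$ nor stochasticity of $P_\pi$, so it covers the empirical matrices of the batch setting.

**Nonsingular preconditioner.** The hypothesis in part 3 is the standing assumption of [1, Section 3]. For real $x$, the sum $\sum_{j<t}x^j$ vanishes only when $x=-1$ and $t$ is even. So the hypothesis fails only when $t$ is even and $2/\alpha$ is an eigenvalue of $\Sigma_{cov}$. It cannot be omitted: if $\Sigma_{cov}=I$ and $\alpha=t=2$, then $M_t=0$ and PFQI stays at $\theta_0$. Proposition 3.1 still applies in these cases, with $(B,c)=(M_tA,M_tb)$.

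**Eigenvalue form.** The criterion is also expressed through eigenvalues in [1]. The next lemma supplies that translation.

**Lemma 4.2.** *For $H=I-B$, the following are equivalent:*

1. *$H$ is semiconvergent.*
2. *$\rho(H|_{\operatorname{Col}(B)})<1$.*
3. *$\operatorname{Index}(B)\le1$, and $|1-\lambda|<1$ for every nonzero eigenvalue $\lambda$ of $B$.*

**Learning rates and on-policy sampling.** Taking $B=\alpha A$ recovers the stability test, the range of learning rates, and the on-policy guarantee of [1, Section 6].

**Corollary 4.3.** *TD is stable if and only if $b\in\operatorname{Col}(A)$, $\operatorname{Index}(A)\le1$, and all nonzero eigenvalues $\lambda$ of $A$ have positive real part. In that case it converges from every $\theta_0$ exactly when $\alpha<2\operatorname{Re}(\lambda)/|\lambda|^2$ for all such $\lambda$. If $\mu P_\pi=\mu$, then TD is stable for every $\Phi$.*

## 5 PFQI between TD and FQI

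By Lemma 4.2, every nonsingular preconditioner can be tested by a strict inequality on the same space, $\operatorname{Col}(A)$. A strict inequality survives small perturbations, so ranks and multiplicities need not be tracked. The first consequence is [1, Theorem 8.1].

**Theorem 5.1 (TD stability → PFQI convergence).** *Suppose TD is stable, and fix $t\ge1$. For all sufficiently small $\alpha>0$, PFQI converges from every $\theta_0$.*

The second is one direction of [1, Theorem 8.3], with its assumption that $A$ is nonsingular removed.

**Theorem 5.2 (FQI convergence → PFQI convergence).** *Suppose FQI converges from every $\theta_0$, and fix $\alpha>0$ with $\alpha\rho(\Sigma_{cov})<2$. For all sufficiently large $t$, PFQI converges from every $\theta_0$.*

**A counterexample.** The converse of Theorem 5.2 fails even for nonsingular $A$. Appendix E gives an example with three states.

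## 6 Discussion

The limit formulas for FQI, TD, and PFQI all come from the fact that a sequence tending to zero is determined by its differences. Eigenvalues are needed only afterwards, to turn semiconvergence into a numerical test. Our statements concern the deterministic recursions, and we make no claim here about their stochastic versions.

## Appendix A: Preliminaries

**The Drazin inverse is well defined.** The statement of Theorem 4.1 presupposes this classical fact [15]. We recall its proof to show that no canonical form is hidden in it.

The powers of $B$ are linearly dependent. Solving a dependence for its lowest power gives $B^m=B^{m+1}Q$, with $Q$ a polynomial in $B$. Iterating gives $B^m=B^{2m+1}Q^{m+1}$, so $X=B^mQ^{m+1}$ satisfies (1). If $X$ and $Y$ both satisfy (1), then for a common $m$,

$$X=X^{m+1}B^{m+1}Y=XBY=XB^{m+1}Y^{m+1}=Y.$$

**Facts used only from Appendix C.2 onward.** For a square matrix $G$, we have $\rho(G)=\lim_k\|G^k\|^{1/k}$ (Gelfand's formula), and the multiset of eigenvalues depends continuously on $G$ [16]. Subspaces are complexified when we speak of eigenvectors. On the zero space we set $\rho=0$.

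## Appendix B: Unified view

### B.1 Proof of Proposition 3.1

*Proof.* Any limit of (3) solves $B\theta=c$. So $c\in\operatorname{Col}(B)$ is necessary for convergence, and we may assume that a solution $\theta^\star$ exists. The errors $e_k=\theta_k-\theta^\star$ satisfy

$$
e_k-e_{k+1}=Be_k. \tag{4}
$$

Thus $e_k=(I-B)^ke_0$, which converges for every $e_0$ exactly when $I-B$ is semiconvergent. This proves part 1.

For part 2, take $\theta^\star$ to be the limit of the given run, so that $e_k\to0$. For every matrix $L$,

$$
LBe_k=0\ \text{ for all }k\quad\Longrightarrow\quad Le_k=0\ \text{ for all }k, \tag{5}
$$

because by (4) the sequence $Le_k$ is then constant, and it tends to zero.

Let $N=I-B^{\rm D}B=I-BB^{\rm D}$. By (1), $NB^me_k=0$ for all $k$. Applying (5) $m$ times gives $Ne_k=0$ for all $k$. At $k=0$ this reads $N\theta^\star=N\theta_0$, so

$$
\theta^\star=B^{\rm D}B\theta^\star+N\theta^\star=B^{\rm D}c+N\theta_0. \qquad\blacksquare
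$$

## Appendix C: The convergence of FQI, TD, and PFQI

### C.1 Proof of Theorem 4.1

*Proof.* We apply Proposition 3.1 to each algorithm.

**FQI.** The update is (3) with $(B,c)=(A_{\rm FQI},b_{\rm FQI})$. It remains to place the limit in $\Theta_{\rm LSTD}$. With $W=D^{1/2}\Phi$, the vector $b$ and the columns of $\Sigma_{cr}$ lie in $\operatorname{Col}(W^\top)=\operatorname{Col}(W^\top W)=\operatorname{Col}(\Sigma_{cov})$. They are therefore fixed by $\Sigma_{cov}\Sigma_{cov}^\dagger$, which gives

$$
\Sigma_{cov}A_{\rm FQI}=A,\qquad \Sigma_{cov}b_{\rm FQI}=b. \tag{6}
$$

So $A_{\rm FQI}\theta=b_{\rm FQI}$ implies $A\theta=b$.

**TD.** The update is (3) with $(B,c)=(\alpha A,\alpha b)$. The system $B\theta=c$ is equivalent to $A\theta=b$, and $(\alpha A)^{\rm D}=\alpha^{-1}A^{\rm D}$ by (1).

**PFQI.** In (2), the first inner increment $\theta_{k,1}-\theta_{k,0}$ is $\alpha(b-A\theta_k)$. Each later increment is $I-\alpha\Sigma_{cov}$ times the one before it. Adding the $t$ increments gives

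$$\theta_{k+1}-\theta_k=M_t(b-A\theta_k).$$

This is (3) with $(B,c)=(M_tA,M_tb)$. Since $M_t$ is nonsingular, $B\theta=c$ is equivalent to $A\theta=b$. $\blacksquare$

### C.2 Proof of Lemma 4.2

*Proof.* The space $V=\operatorname{Col}(B)$ is invariant under $B$ and $H$, and $H^k-H^{k+1}=H^kB$. If $H^k$ converges, then $H^k\to0$ on $V$, so every eigenvalue of $H|_V$ has modulus below $1$. Conversely, if $\rho(H|_V)<1$, then $\sum_k\|H^kB\|<\infty$ by Gelfand's formula, and $H^k=I-\sum_{j<k}H^jB$ converges. Hence statements 1 and 2 are equivalent.

If $Bv=\lambda v$ with $\lambda\ne0$, then $v=\lambda^{-1}Bv\in V$. Also, $\operatorname{Ker}(B|_V)=\operatorname{Ker}(B)\cap V$. Therefore:

> (∗) The eigenvalues of $B|_{\operatorname{Col}(B)}$ are the nonzero eigenvalues of $B$, together with $0$ exactly when $\operatorname{Index}(B)\le1$ fails.

Hence statements 2 and 3 are equivalent. $\blacksquare$

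### C.3 Proof of Corollary 4.3

*Proof.* For $\alpha>0$, the inequality $|1-\alpha\lambda|<1$ is equivalent to $\alpha|\lambda|^2<2\operatorname{Re}(\lambda)$. The first two assertions now follow from Theorem 4.1 and Lemma 4.2.

Suppose $\mu P_\pi=\mu$, and write $\|x\|_\mu^2=x^{\rm H}Dx$. Jensen's inequality gives $\|P_\pi x\|_\mu\le\|x\|_\mu$. By Cauchy–Schwarz,

$$\operatorname{Re}(v^{\rm H}Av)\ge(1-\gamma)\|\Phi v\|_\mu^2\qquad(v\in\mathbb C^d).$$

The space $U=\operatorname{Col}(\Phi^\top)$ contains $b$ and $\operatorname{Col}(A)$, and $\Phi$ is injective on $U$. So every eigenvalue of $A|_U$ has positive real part. In particular $A|_U$ is invertible, and $\operatorname{Col}(A)=U\ni b$. The other two stability conditions follow from (∗). $\blacksquare$

## Appendix D: PFQI between TD and FQI

Let $V=\operatorname{Col}(A)$. If $M_t$ is nonsingular, then $I-M_tA$ is similar to $I-AM_t$, and $\operatorname{Col}(AM_t)=V$. By Theorem 4.1 and Lemma 4.2, PFQI then converges from every $\theta_0$ if and only if

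$$
b\in V\quad\text{and}\quad\rho\big((I-AM_t)|_V\big)<1. \tag{7}
$$

### D.1 Proof of Theorem 5.1

*Proof.* By Corollary 4.3 and (∗), $b\in V$ and all eigenvalues of $A|_V$ have positive real part. As $\alpha\to0$, we have $M_t/\alpha\to tI$. Hence there are $\delta,C>0$ such that, for all small $\alpha$, the matrix $M_t$ is nonsingular and each eigenvalue $\lambda$ of $(AM_t/\alpha)|_V$ satisfies $\operatorname{Re}(\lambda)\ge\delta$ and $|\lambda|\le C$. If also $\alpha<2\delta/C^2$, then

$$|1-\alpha\lambda|^2\le1-2\alpha\delta+\alpha^2C^2<1,$$

so (7) holds. $\blacksquare$

### D.2 Proof of Theorem 5.2

*Proof.* The limits of FQI lie in $\Theta_{\rm LSTD}$, so $b\in V$. Since $\mu$ is positive, $\operatorname{Ker}(\Sigma_{cov})=\operatorname{Ker}(\Phi)\subseteq\operatorname{Ker}(A)$.

On $\operatorname{Ker}(\Sigma_{cov})$, the matrix $M_t$ acts as the scalar $\alpha t$. On an eigenspace of $\Sigma_{cov}$ with eigenvalue $s>0$, it acts as $(1-(1-\alpha s)^t)/s$, which is positive and tends to $1/s$. Thus $M_t$ is nonsingular. Because $A$ annihilates $\operatorname{Ker}(\Sigma_{cov})$, we also have $AM_t\to A\Sigma_{cov}^\dagger$.

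The same kernel inclusion gives $A=A\Sigma_{cov}^\dagger\Sigma_{cov}$, so $AA_{\rm FQI}=A\Sigma_{cov}^\dagger A$ by (6). For the semiconvergent matrix $H=I-A_{\rm FQI}$, it follows that

$$(I-A\Sigma_{cov}^\dagger)^kA=AH^k=\Sigma_{cov}(H^k-H^{k+1})\longrightarrow0 .$$

Hence $\rho\big((I-A\Sigma_{cov}^\dagger)|_V\big)<1$. By continuity, (7) holds for all large $t$. $\blacksquare$

## Appendix E: A correction to a previous result

Proposition 8.2 and the remaining direction of Theorem 8.3 in [1] assert that convergence of PFQI for all large $t$ forces convergence of FQI. Consider three states and one action, with

$$
\gamma=\tfrac34,\qquad \mu=\tfrac19(5,1,3),\qquad
\Phi=\begin{pmatrix}1&0\\-2&0\\0&3\end{pmatrix},\qquad
P_\pi=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.
$$

Then $\Sigma_{cov}=\operatorname{diag}(1,3)$ and $\gamma\Sigma_{cr}=\operatorname{diag}(-1,\tfrac94)$, so $A=\operatorname{diag}(2,\tfrac34)$ is nonsingular. The iteration matrices are

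$$
I-A_{\rm FQI}=\operatorname{diag}\!\big(-1,\tfrac34\big),\qquad
I-M_tA=\operatorname{diag}\!\big(-1+2(1-\alpha)^t,\ \tfrac34+\tfrac14(1-3\alpha)^t\big).
$$

For every $t\ge1$ and every $0<\alpha<2/\rho(\Sigma_{cov})=\tfrac23$, both diagonal entries of $I-M_tA$ lie in $(-1,1)$. So PFQI converges from every initial point. FQI does not, since its iteration matrix has the eigenvalue $-1$.

The argument in [1] passes semiconvergence to a limit of matrices, and this example shows that the step can fail. The main theorem does not depend on it.
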